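# An information threshold for conditional validity of prediction-powered inference under outcome-dependent label acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-powered inference corrects a full-frame map with about $n$ reference labels from $N\gg n$ units. We ask how much an unknown acquisition design may know about the realised population before conditional inference for a census coefficient becomes impossible. This knowledge is measured by the mutual information $J$ between design and population. Validity means a root-$n$ standard error and a conditionally standard normal limit for the studentized error. For latent Gaussian populations, a finite-sample inequality compares the design and model distributions of any statistic, under dependent or adaptive acquisition with small inclusion probabilities. For periodic stationary Gaussian fields with known covariance and a nugget, Fourier regressors and Bernoulli acquisition with comparable probabilities, the deciding quantity is the sum of the $J+1$ normalized covariance eigenvalues that follow the first $K$. Validity is attainable if this sum is $o(1/n)$ at $K=n/(40\log n)$, and only if it is $o(1/n)$ for some $K=O(n)$. For Matérn fields of smoothness $\nu$ in dimension $d$, with nugget variance $\sigma^2$, smooth regressors, and frames and samples spread over a cube, the minimax absolute error has exact order
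$$\Big\{\sigma^2\Big(\frac1n+\frac{J\wedge N}{N}\Big)+n^{-2\nu/d}\,\frac{1+J\wedge n}{n}\Big\}^{1/2}.$$
A local calibration estimator attains this order using only an upper bound on $\nu$. When $\sigma>0$ and $\nu\le d/2$, validity in this model is attainable if and only if $J=o(\min\{N/n,\,n^{2\nu/d}\})$.

*Keywords:* prediction-powered inference; nonignorable sampling; mutual information; conditional coverage; minimax rate.

## 1 Introduction

Reference measurements for a remote-sensing map are often collected by people who already know something about the ground. An earlier survey, a discarded map or local experience may decide where labels are taken. The analyst who later estimates a census regression sees the labelled sites, but usually not the design or the knowledge behind it.

Prediction-powered inference (PPI) corrects map-based estimates with such labels (Angelopoulos et al., 2023), in the tradition of survey calibration (Deville and Särndal, 1992). Design-based guarantees hold the population fixed and normally require known inclusion probabilities. Model-based guarantees average over populations and require an ignorable design (Rubin, 1976). How far the two can be combined is a long-standing question (Brus and de Gruijter, 1997; Little, 2006).

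The closest work is Shirota (2026a). It proves that calibrated PPI can have nominal coverage conditional on a spatially dependent population without using the inclusion probabilities. It assumes independent Bernoulli acquisition, spectrally smooth target weights, and an intensity that does not depend on the realised errors. Its key step bounds the conditional displacement by the operator norm of the unprotected covariance instead of its trace. Its sharpness example concerns a restricted class of dictionaries.

Outcome-dependent selection has mainly been treated in two ways. One models the mechanism, as in preferential sampling (Diggle et al., 2010; Lu et al., 2025). The other bounds the selection probabilities and accepts partial identification or slow rates (Aronow and Lee, 2013; Miratrix et al., 2018; Ma et al., 2026). Meng (2018) shows that a very small correlation between selection and outcome can dominate sampling error. Shirota (2026b) constructs spatial mechanisms that have the same observation law but opposite prediction-risk rankings. Russo and Zou (2020) and Xu and Raginsky (2017) bound selection effects by mutual information. Applied directly to an estimation error, their inequality gives a bias bound of order $\sqrt{J/n}$, which certifies nominal coverage only when $J\to0$.

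We show that a design can carry polynomially many nats about the population at no asymptotic cost in coverage, and we determine how many. For a covariance matrix $\boldsymbol\Sigma$, let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $\boldsymbol\Sigma/N$, continued by zeros. The central quantity is
$$T_{K,J}(\boldsymbol\Sigma)=\sum_{j=K+1}^{K+J+1}\tau_j. \tag{1}$$
Suppose that calibration protects the first $K$ eigenvectors. Then $T_{K,0}$ is the normalized operator norm of the remaining covariance, and $T_{K,N}$ is its normalized trace. The two quantities compared by Shirota (2026a) are thus the ends of one scale, indexed by what the design knows.

We prove three groups of results.

First, Theorem 1 bounds the difference between the design and model distributions of an arbitrary statistic in a latent Gaussian population. Apart from $J$, it needs only an upper bound on inclusion probabilities, imposed round by round if acquisition is adaptive.

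Second, consider any known stationary Gaussian spectrum with a nugget on a periodic grid, with Fourier regressors and Bernoulli probabilities within a factor two of $n/N$. Theorems 2 and 4 show that $nT_{K,J}\to0$ is sufficient and necessary for conditional validity, up to a logarithmic factor in $K$.

Third, for Matérn fields with smooth regressors and spatially spread frames and samples, Theorems 3 and 5 give the minimax rate and the validity threshold with no logarithmic gap. The upper bound allows irregular frames, dependent inclusion indicators and logistic binary responses. None of the results assumes a smooth acquisition intensity.

## 2 The regression target and outcome-dependent acquisition

### 2.1 Finite-population target and design information

Unit $i\in\{1,\dots,N\}$ has response $Y_i$, fixed prediction $f_i$ and residual $\Delta_i=Y_i-f_i$. We consider one predeclared coefficient of the census least-squares regression,
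$$\beta_U=N^{-1}\sum_i\ell_iY_i=\beta_f+N^{-1}\sum_i\ell_i\Delta_i .$$
The loadings $\ell_i$ and the map coefficient $\beta_f$ are known. If $x_i$ is the regressor belonging to this coefficient, then $N^{-1}\sum_i\ell_ix_i=1$.

The complete population $\mathcal U$ consists of $\boldsymbol\Delta$ and any latent field generating it. A random index $M$ specifies the design. Its joint law with $\mathcal U$ is arbitrary, subject to
$$I(M;\mathcal U)\le J, \tag{2}$$
where $J\ge0$ is an integer and information is measured in nats. Given $M$, the labelled set $S$ is drawn from a law $p_M$, independently of $\mathcal U$. Write $R_i=1\{i\in S\}$ and $\pi_i=P(R_i=1\mid M)$. The analyst observes the frame and $(S,\boldsymbol\Delta_S)$, but not $M$.

A fixed design has $J=0$. Condition (2) also holds if someone inspects the entire population and then picks one of $e^J$ prespecified designs. It holds if the design is computed from $J$ unrecorded binary labels at fixed sites.

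### 2.2 Conditional validity

Let $P_p$ and $\mathbb E_p$ denote probability and expectation given $(M,\mathcal U)$. They describe repeated sampling from the realised population with the realised design. Limits are taken as $n\to\infty$ with $n/N\to0$, where $n$ is the order of the label count. Both $N$ and $J$ may depend on $n$.

A procedure $(\widehat\beta,\widehat\sigma)$ with $\widehat\sigma>0$ is **conditionally valid** on a class if, along every sequence of models from that class,
$$\widehat\sigma=O_P(n^{-1/2}),\qquad \sup_t\Big|P_p\Big\{\frac{\widehat\beta-\beta_U}{\widehat\sigma}\le t\Big\}-\Phi(t)\Big|\to0\ \text{ in probability}. \tag{3}$$
Its one-sided and two-sided Wald intervals then have asymptotically exact conditional coverage. Our necessity statements refer to (3). They do not exclude conservative intervals at the threshold itself.

## 3 Conditional validity under an information budget

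### 3.1 A transfer inequality for arbitrary statistics

Let $\boldsymbol v\sim N(\mathbf 0,\boldsymbol\Sigma_v)$ in $\mathbb R^N$. Given $\boldsymbol v$, let the $\Delta_i$ be independent with laws $F_i(\cdot\mid v_i)$ satisfying
$$\mathrm{KL}\{F_i(\cdot\mid a)\,\|\,F_i(\cdot\mid b)\}\le\kappa(a-b)^2/2 .$$
Additive $N(0,\sigma^2)$ noise has $\kappa=\sigma^{-2}$, and logistic binary responses have $\kappa=1/4$. A coarse component of the field that is held fixed can be absorbed into the $F_i$.

In this subsection acquisition may be adaptive. Round $t$ selects new units from a law that depends on $M$ and on the labels seen so far. Each unit has conditional selection probability at most $\pi^{(t)}$, for constants with $\sum_t\pi^{(t)}\le\pi$. Dependence within a round is unrestricted. Let $O$ be the record of selected units and their labels.

For a measurable $\varphi(M,O)\in[0,1]$, put $c=\mathbb E_p\varphi(M,O)$. Let $c_0(M)$ be the corresponding expectation when the design $M$ is run on an independently generated population.

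**Theorem 1 (Model-to-design transfer).** *Under (2),*
$$\mathbb E|c-c_0(M)|\le\{\pi(J+1)/2\}^{1/2}+\{\kappa\pi N\,T_{0,J}(\boldsymbol\Sigma_v)\}^{1/2}. \tag{4}$$
*For a fixed design and every $t>0$,*
$$P(|c-c_0|>t)\le2\exp\Big\{-\frac{t^2}{\pi(1+\kappa\|\boldsymbol\Sigma_v\|_{\rm op})}\Big\}. \tag{5}$$

The statistic may involve tuning, model selection or resampling, since no linearization is used. Taking $M$ to be the worst member of a library shows that (4) also bounds the expected maximum discrepancy over any $e^J$ fixed designs.

### 3.2 Arbitrary stationary spectra

Take a periodic grid of odd side length. Its real Fourier basis satisfies $N^{-1}\boldsymbol\varphi_j^T\boldsymbol\varphi_{j'}=1\{j=j'\}$ and $|\varphi_j(i)|\le\sqrt2$. Let the scientific regressors be basis vectors, so that $\boldsymbol\ell=\boldsymbol x$ is one of them. The **periodic class** consists of the following models.

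- The residual is $\boldsymbol\Delta=\gamma\boldsymbol x+\boldsymbol v+\sigma\boldsymbol\varepsilon$, with $\gamma\in\mathbb R$ unknown and $\sigma>0$ fixed.
- The field $\boldsymbol v$ is centred, stationary and Gaussian with uniformly bounded variance. The $\varepsilon_i$ are iid $N(0,1)$ and independent of it. The covariance $\boldsymbol\Sigma_\Delta$ is known and may change with $n$.
- Given $M$, the $R_i$ are independent with $n/(2N)\le\pi_i\le2n/N$, and (2) holds.

Let the columns of $\mathbf B$ be $\boldsymbol x$ and the $K$ modes of largest variance, without repetition. Let $\boldsymbol e$ be $\sigma\boldsymbol\varepsilon$ plus the part of $\boldsymbol v$ orthogonal to these columns, and let $\boldsymbol\Sigma_e$ be its covariance. Put
$$\boldsymbol w=\mathbf B_S(\mathbf B_S^T\mathbf B_S)^{-1}N^{-1}\mathbf B^T\boldsymbol\ell,\qquad \widehat\beta=\beta_f+\boldsymbol w^T\boldsymbol\Delta_S,\qquad \widehat\sigma^2=\boldsymbol w^T(\boldsymbol\Sigma_e)_{SS}\boldsymbol w, \tag{6}$$
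with arbitrary values on singular samples. The estimate is the unpenalized targeted calibration estimator of Shirota (2026a).

**Theorem 2 (Spectral sufficiency).** *Let $K=\lfloor n/(40\log n)\rfloor$. If $nT_{K,J}(\boldsymbol\Sigma_\Delta)\to0$, then (6) is conditionally valid on the periodic class.*

### 3.3 Irregular frames and unknown covariance

Fix $\nu>0$, put $m=\nu+d/2$, and fix an integer $q>m$ and constants $C_0,C_1\ge1$. Cubes are axis-parallel subsets of $[0,1]^d$, and $|Q|$ denotes volume.

**(F) Frame.** The sites $s_i$ lie in $[0,1]^d$. Every cube with $|Q|\ge1/n$ contains at most $C_0N|Q|$ sites. Also $|\ell_i|\le C_0$, and $x_i=x(s_i)$ with $\|x\|_{C^q}\le C_0$.

**(P) Population.** The residuals are $\Delta_i=\mu(s_i)+g\{Z(s_i)\}+\zeta_i$, where $\|\mu\|_{H^m}\le C_0$. The field $Z$ is centred, stationary and Gaussian on $\mathbb R^d$, with spectral density at most $C_0(1+|\omega|)^{-2m}$. The value $g(0)$ and the derivatives $g',\dots,g^{(q+1)}$ are bounded by $C_0$. Given $Z$, the $\zeta_i$ are independent with $\mathbb E(e^{t\zeta_i}\mid Z)\le e^{\sigma^2t^2/2}$ for all $t$, where $0\le\sigma\le1$.

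**(D) Design.** Condition (2) holds, $\pi_i\le C_0n/N$, and for every cube,
$$P(Q\text{ contains no labelled site})\le C_1\exp(-n|Q|/C_1).$$

The last probability is unconditional, so individual $\pi_i$ may vanish. On a fine regular grid, (D) includes Bernoulli sampling with comparable probabilities, and systematic or one-per-stratum sampling on a cubic mesh. Condition (P) includes logistic–Matérn binary responses with a prediction in $H^m$.

The estimator calibrates locally. Put $L=4dq^2$, and call a dyadic cube *full* if each of its $L^d$ congruent subcubes contains a labelled site. Starting from the unit cube, split a cube whenever all its $2^d$ children are full. On each resulting leaf $Q$, choose weights for its labelled units that minimize $\sum w_i^2$ subject to
$$\sum_{i\in S,\,s_i\in Q}w_iP(s_i)=\frac1N\sum_{s_i\in Q}\ell_iP(s_i)\quad(\deg P<q),\qquad \sum_{i\in S,\,s_i\in Q}|w_i|\le\frac2N\sum_{s_i\in Q}|\ell_i| ,$$
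where $P$ ranges over polynomials. Supplement S3 shows that these constraints are feasible. If the unit cube is not full, set $\boldsymbol w=\mathbf 0$.

Order the labelled units of each leaf cyclically by index, and let $i^-$ and $i^+$ be the neighbours of $i$. Define
$$\widehat\beta=\beta_f+\sum_{i\in S}w_i\Delta_i,\qquad \widehat\sigma^2=\sum_{i\in S}w_i^2(\Delta_i-\Delta_{i^-})(\Delta_i-\Delta_{i^+}), \tag{7}$$
replacing $\widehat\sigma^2$ by one if it is not positive. The only tuning input is $q$.

Polynomial reproduction on cubes adapted to the sample comes from scattered-data approximation (Wendland, 2005; Krieg and Sonnleitner, 2024). The variance formula is a leave-out product of the kind used by Kline et al. (2020).

**Theorem 3 (Risk and conditional validity).** *Assume (F), (P) and (D), with $1\le n\le N$, and put*
$$\mathcal R_{n,J}=\sigma^2\Big(\frac1n+\frac{J\wedge N}N\Big)+n^{-2\nu/d}\,\frac{1+J\wedge n}{n}.$$

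*(a) The estimator (7) satisfies $\mathbb E|\widehat\beta-\beta_U|\le C\mathcal R_{n,J}^{1/2}$, where $C$ depends only on $d,\nu,q,C_0,C_1$.*

*(b) Suppose also that $\max_i1/\operatorname{Var}(\zeta_i\mid Z)=O_P(1)$, $n/N\to0$, and*
$$nJ/N+(J\wedge n)\,n^{-2\nu/d}\to0. \tag{8}$$
*Then (7) satisfies (3).*

*Remark (Separate budgets).* The proof uses $J$ only as a bound on $I(M;Z)$ in the field terms, and on $I(M;\boldsymbol\zeta\mid Z)$ in the nugget terms. Hence for $\nu>d/2$, part (b) permits arbitrary dependence on the latent field. The design must still meet the two probability bounds in (D) and have $I(M;\boldsymbol\zeta\mid Z)=o(N/n)$.

### 3.4 Proof outline

**1. Treat conditioning as one more bit.** Append the sign of $c-c_0$ to $M$. This costs at most $\log2$ nats and turns $\mathbb E|c-c_0|$ into a difference of averages. Conditional validity and robustness to outcome dependence can then be proved together.

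**2. Let sampling dilute the information.** Given $M$, the population law differs from its marginal law by at most $J$ nats on average. A sample with inclusion probabilities at most $\pi$ reveals at most a fraction $\pi$ of the part that concerns the independent errors. For the latent field, $J$ nats permit a mean squared displacement per unit of order at most $T_{0,J}$.

**3. Protect the leading directions.** Calibration removes the largest eigenvalues before step 2 is applied. On irregular frames, polynomial reproduction replaces exact spectral protection. The nonlinear link is then handled one frequency band at a time.

### 3.5 Between directional covariance and total energy

If $\tau_j\asymp j^{-1-2\nu/d}+\sigma^2/N$ for $j\le N$, direct summation gives
$$\mathcal R_{n,J}\asymp\frac1n\sum_{j>n}\tau_j+T_{n,J}.$$
The first term is ordinary sampling variance. The second arises because an informed design can align itself with about $J$ unprotected directions. The operator norm is the right quantity when $J$ is bounded, and the total residual energy is the right quantity when $J$ is unrestricted.

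## 4 Limits of any correction

The following results apply to all procedures, including nonlinear ones that use the true covariance and the spatial pattern of $S$.

**Theorem 4 (Spectral necessity).** *If some procedure is conditionally valid on the periodic class, then $nT_{\lceil An\rceil,J}(\boldsymbol\Sigma_\Delta)\to0$ for some constant $A$.*

At $J=0$, this makes an operator-norm condition necessary even for designs independent of the population.

The **Matérn class** is the following special case of (F), (P) and (D).

- Every cube with $|Q|\ge4^{-d}/n$ contains at least $N|Q|/C_0$ sites, and $\ell_i=\ell(s_i)$ for a $C_0$-Lipschitz function $\ell$.
- The residual is $\Delta_i=\gamma x_i+Z(s_i)+\sigma\varepsilon_i$, with $|\gamma|\le1$ unknown. The $\varepsilon_i$ are iid $N(0,1)$ and independent of $Z$.
- The spectral density of $Z$ is known and of exact order $(1+|\omega|)^{-2m}$.
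- The design is any design satisfying (D), where $C_1$ is sufficiently large in terms of $d$ and $C_0$.

**Theorem 5 (Matching lower bound).** *For each such frame with $n$ and $N/n$ sufficiently large, and for all $J\ge0$ and $0\le\sigma\le1$,*
$$\inf_{\widehat\beta}\ \sup\ \mathbb E|\widehat\beta-\beta_U|\ge c\,\mathcal R_{n,J}^{1/2},$$
*where the supremum is over the Matérn class and $c>0$ does not depend on $n,N,J,\sigma$. If $\sigma>0$ is fixed and (8) fails, no procedure is conditionally valid on this class. Both statements remain true when only designs with independent $R_i$ given $M$ are allowed.*

**Corollary 1 (Information threshold).** *On the Matérn class, the minimax absolute error has order $\mathcal R_{n,J}^{1/2}$. For fixed $\sigma>0$, a conditionally valid procedure exists if and only if*
$$J=o(\min\{N/n,\ n^{2\nu/d}\})\quad\text{when }\nu\le d/2,\qquad J=o(N/n)\quad\text{when }\nu>d/2 .$$

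For a planar field with exponential covariance and $N\ge n^{3/2}$, the design may therefore use $o(\sqrt n)$ nats about the outcomes, and no more.

Both lower bounds spread the available information thinly over at least $n$ fine-scale components. The resulting selection effect imitates a change in $\gamma$. The comparison of two mixtures follows the general strategy of Robins et al. (2009). Here the population must also keep its prescribed Gaussian law, and the design must respect (2).

## 5 Discussion and evidential scope

In the models studied here, conditional validity does not require acquisition to be independent of the prediction errors. The amount of dependence that can be tolerated is set by the sampling fraction and the unprotected spectrum.

The budget $J$ is an assumption about how the design was produced, and we give no method for estimating it. The indices $K$ in Theorems 2 and 4 differ by a logarithm. The designs used for Theorem 5 give some units zero inclusion probability, whereas those used for Theorem 4 do not. Theorem 3 requires labels throughout the region, a smooth regressor for the target coefficient, and a smooth residual mean. It does not cover discontinuous map boundaries. We treat one coefficient at a time and report no numerical evidence on finite-sample coverage.

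## Supplementary material

Below, $C$ and $c$ denote positive constants whose values may vary, except that $c$ keeps its meaning from Section 3.1 in S1.

### S1 Proof of the transfer inequality

For a fixed design and a population law $\Pi$, write $\Pi^O$ for the law of the record. The first lemma is a relative-entropy form of Shearer's inequality (Chung et al., 1986), applied round by round. Gavinsky et al. (2015) use the one-round form to obtain concentration.

**Lemma S1.** *If $F=\bigotimes_iF_i$ is a product law for $\boldsymbol\Delta$, then $\mathrm{KL}(\Pi^O\|F^O)\le\pi\,\mathrm{KL}(\Pi\|F)$ for every law $\Pi$.*

*Proof.* Put $a_i=\mathbb E_\Pi\mathrm{KL}\{\Pi(\Delta_i\in\cdot\mid\Delta_1,\dots,\Delta_{i-1})\|F_i\}$, so that $\sum_ia_i=\mathrm{KL}(\Pi\|F)$. For a fixed set $S$, the chain rule and convexity give $\mathrm{KL}(\Pi_S\|F_S)\le\sum_{i\in S}a_i$. Averaging over $S$ proves the one-round case.

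In general, condition on the record $H$ before round $t$. Under $F$, the unlabelled coordinates still have their product law. Round $t$ therefore adds at most $\pi^{(t)}\mathbb E_\Pi\mathrm{KL}\{\Pi(\cdot\mid H)\|F(\cdot\mid H)\}$ to the divergence of the records. The law of $H$ given $\boldsymbol\Delta$ is the same under $\Pi$ and $F$. By the chain rule, the last expectation is at most $\mathrm{KL}(\Pi\|F)$. Sum over $t$. ∎

Let $P$ be the law of $(\boldsymbol v,\boldsymbol\Delta)$ in Section 3.1, and let $\Pi$ be any other law. Let $\overline\Pi$ draw $\boldsymbol v$ from $\Pi_v$ and then draw $\boldsymbol\Delta$ from $F(\cdot\mid\boldsymbol v)$. Lemma S1, applied given $\boldsymbol v$, and convexity yield
$$\mathrm{KL}(\Pi^O\|\overline\Pi^O)\le\pi\,\mathrm{KL}(\Pi\|P).$$
Each unit is labelled with probability at most $\pi$. For fixed $\boldsymbol v$ and $\tilde{\boldsymbol v}$, the chain rule therefore gives
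$$\mathrm{KL}\{F(\cdot\mid\boldsymbol v)^O\|F(\cdot\mid\tilde{\boldsymbol v})^O\}\le\kappa\pi\|\boldsymbol v-\tilde{\boldsymbol v}\|^2/2 .$$
Average this over a coupling of $\Pi_v$ and $P_v$, and use joint convexity. Pinsker's inequality and the triangle inequality then give
$$\mathrm{TV}(\Pi^O,P^O)\le\{\pi\,\mathrm{KL}(\Pi\|P)/2\}^{1/2}+\tfrac12(\kappa\pi)^{1/2}W_2(\Pi_v,P_v), \tag{S1}$$
where $W_2$ is the quadratic Wasserstein distance. We also use the Gaussian transport inequality of Talagrand (1996): for any law $\Pi'$ on $\mathbb R^N$,
$$W_2^2\{\Pi',N(\mathbf 0,\boldsymbol\Sigma)\}\le2\|\boldsymbol\Sigma\|_{\rm op}\,\mathrm{KL}\{\Pi'\|N(\mathbf 0,\boldsymbol\Sigma)\}. \tag{S2}$$

**Proof of (4).** Let $\eta=1\{c>c_0(M)\}$, and let $\Pi$ be the population law given $(M,\eta)$. Then
$$\mathbb E\,\mathrm{KL}(\Pi\|P)=I(M,\eta;\mathcal U)\le J+1 .$$
Since $\eta$ determines the sign of $c-c_0$,
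$$\mathbb E|c-c_0|=\mathbb E\big|\mathbb E(c\mid M,\eta)-c_0(M)\big|\le\mathbb E\,\mathrm{TV}(\Pi^O,P^O).$$

Write $\boldsymbol v=\boldsymbol v'+\boldsymbol v''$, where $\boldsymbol v'$ is the projection on the leading $J+1$ eigenvectors. Given $(M,\eta)$, couple $\boldsymbol v''$ optimally with a vector that has its marginal Gaussian law. Pair $\boldsymbol v'$ with an independent vector that has its marginal law. The sum of the two new vectors has law $P_v$. By (S2),
$$\mathbb EW_2^2(\Pi_v,P_v)\le2NT_{0,J}+2N\tau_{J+2}(J+1)\le4NT_{0,J}.$$
Now (S1) and Jensen's inequality give (4).

**Proof of (5).** Following Marton (1986), take $\Pi=P(\cdot\mid c-c_0>t)$, so that $\mathrm{KL}(\Pi\|P)=-\log P(c-c_0>t)$. Then (S1) and (S2) give
$$t^2\le\pi(1+\kappa\|\boldsymbol\Sigma_v\|_{\rm op})\,\mathrm{KL}(\Pi\|P).$$
The lower tail is treated in the same way. ∎

We record one more standard tool. Suppose $\mathbb E_{P^\circ}e^{tX}\le e^{t^2/2}$ for all $t$. Then $\mathbb E_{P^\circ}e^{X^2/4}\le\sqrt2$, and the variational formula for relative entropy gives
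$$\mathbb E_PX^2\le4\,\mathrm{KL}(P\|P^\circ)+2. \tag{S3}$$
This is the form of argument used by Russo and Zou (2020).

### S2 Proof of spectral sufficiency

Let $\boldsymbol b_i^T$ be row $i$ of $\mathbf B$, so that $\|\boldsymbol b_i\|^2\le2(K+1)$. Put $\widehat{\mathbf A}=\mathbf B_S^T\mathbf B_S/n$ and $\mathbf A=\mathbb E_p\widehat{\mathbf A}\succeq\mathbf I/2$. The matrix Chernoff inequality (Tropp, 2012) gives
$$P_p\{\lambda_{\min}(\widehat{\mathbf A})\le1/4\}\le(K+1)\exp[-n/\{32(K+1)\}]\to0 .$$
We work on the complementary event.

**Normal approximation.** Exact calibration gives
$$\widehat\beta-\beta_U=\boldsymbol w^T\boldsymbol e_S-\sigma N^{-1}\boldsymbol\ell^T\boldsymbol\varepsilon .$$
Since $\boldsymbol w^T\boldsymbol x_S=1$, we have $\widehat\sigma^2\ge\sigma^2\|\boldsymbol w\|^2\ge\sigma^2/(2|S|)$. The second term is $O_P(N^{-1/2})$, hence $o_P(\widehat\sigma)$.

On an independent population, $\boldsymbol w^T\boldsymbol e_S/\widehat\sigma$ is exactly standard normal given $S$. Apply Theorem 1 to the population $\boldsymbol e$, with $\pi=2n/N$ and $\varphi=1\{\boldsymbol w^T\boldsymbol e_S\le t\widehat\sigma\}$. The second term of (4) is at most $\{2nT_{K,J}(\boldsymbol\Sigma_\Delta)/\sigma^2\}^{1/2}\to0$. The first also vanishes, because
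$$T_{K,J}(\boldsymbol\Sigma_\Delta)\ge\sigma^2\min(J+1,N-K)/N .$$
This gives conditional convergence for each $t$, and hence uniformly by monotonicity. Errors that are $o_P(1)$ jointly are also negligible conditionally, by Markov's inequality.

**Size of the standard error.** Put $\boldsymbol u=\mathbf A^{-1}N^{-1}\mathbf B^T\boldsymbol\ell$ and $\boldsymbol z=\mathbf B\boldsymbol u$, so that $\|\boldsymbol z\|^2\le4N$. Independence of the $R_i$ gives
$$\mathbb E_p\|(\widehat{\mathbf A}-\mathbf A)\boldsymbol u\|^2\le n^{-2}\sum_i\pi_i\|\boldsymbol b_i\|^2z_i^2\le16(K+1)/n .$$
Consequently
$$\|\boldsymbol w-\boldsymbol z_S/n\|^2=n^{-1}\|\widehat{\mathbf A}^{-1/2}(\widehat{\mathbf A}-\mathbf A)\boldsymbol u\|^2=O_P(K/n^2).$$
The matrix $\boldsymbol\Sigma_e$ has bounded diagonal and norm at most $N\tau_{K+1}=o(N/n)$. Hence
$$\mathbb E_p\,\boldsymbol z_S^T(\boldsymbol\Sigma_e)_{SS}\boldsymbol z_S\le\|\boldsymbol\Sigma_e\|_{\rm op}\sum_i\pi_i^2z_i^2+C\sum_i\pi_iz_i^2=O(n).$$

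Rudelson and Vershynin (2007) prove the following bound. If the columns $\boldsymbol h_i$ of an $N\times N$ matrix $\mathbf H$ are kept independently with probability $k/N$, the submatrix has expected operator norm at most
$$C\{(k/N)^{1/2}\|\mathbf H\|_{\rm op}+(\log k)^{1/2}\max_i\|\boldsymbol h_i\|\}.$$
Take $\mathbf H=\boldsymbol\Sigma_e^{1/2}$, and couple $S$ inside such a sample with $k=2n$. This gives $\|(\boldsymbol\Sigma_e)_{SS}\|_{\rm op}=O_P(\log n)$. Therefore $\widehat\sigma^2=O_P(n^{-1}+Kn^{-2}\log n)=O_P(n^{-1})$. ∎

### S3 Proof of the irregular-frame theorem

The unit cube fails to be full with probability at most $Ce^{-cn}$. By Cauchy–Schwarz, this event contributes at most $Ce^{-cn}$ to the risk. We set $\mathcal D$ and $\Xi$ below to zero on it and otherwise ignore it.

#### S3.1 The calibration defect

Markov's polynomial inequality bounds each partial derivative of a polynomial $P$ of degree below $q$ by $2q^2|Q|^{-1/d}\sup_Q|P|$ on $Q$. Since $L=4dq^2$, a full cube satisfies
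$$\sup_Q|P|\le2\max_{i\in S,\,s_i\in Q}|P(s_i)| .$$
The Hahn–Banach theorem now supplies weights that meet both constraints.

A dyadic cube $Q$ can be a leaf only if one of its $(2L)^d$ congruent subcubes has no label. By (D), this has probability at most $Ce^{-cn|Q|}$. A union bound shows that the largest leaf has volume $O_P(\log n/n)$.

Let $N_Q$ be the number of sites in $Q$, and put $\theta_Q=1\vee n|Q|$. Then $N_Q/N\le C\theta_Q/n$. Define
$$\Xi^2=\sum_{\text{leaves }Q}\frac{N_Q}N\,\theta_Q^{2q/d}.$$
For each site, the value of $\theta_Q$ on its leaf has uniformly bounded moments of every order. By Jensen's inequality, so does $\Xi$. The second weight constraint gives
$$\|\boldsymbol w\|^2\le C\Xi^2/n,\qquad\max_i|w_i|=O_P(\log n/n). \tag{S4}$$

For a function $u$, put $\mathcal D(u)=\sum_{i\in S}w_iu(s_i)-N^{-1}\sum_i\ell_iu(s_i)$. Let $d/2<t\le q$. Sobolev embedding and the Bramble–Hilbert lemma, including its fractional form (Dupont and Scott, 1980), give
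$$\inf_{\deg P<q}\ \sup_Q|u-P|\le C|Q|^{t/d-1/2}|u|_{H^t(Q)} .$$
The squared seminorms over disjoint cubes sum to at most the global squared seminorm. Polynomial reproduction and Cauchy–Schwarz therefore yield
$$|\mathcal D(u)|\le C\sum_Q\frac{N_Q}N|Q|^{t/d-1/2}|u|_{H^t(Q)}\le C\,\Xi\,n^{-t/d}\|u\|_{H^t}. \tag{S5}$$

The estimation error is
$$\widehat\beta-\beta_U=\mathcal D(\mu)+\mathcal D\{g(Z)\}+\sum_{i\in S}w_i\zeta_i-N^{-1}\sum_i\ell_i\zeta_i. \tag{S6}$$
By (S5), the first term has mean absolute value at most $Cn^{-m/d}$. For the last term the bound is $C\sigma N^{-1/2}$.

#### S3.2 The field term

We prove
$$\mathbb E|\mathcal D\{g(Z)\}|\le Cn^{-m/d}(1+J\wedge n)^{1/2}. \tag{S7}$$

**Frequency bands.** Write $Z=\sum_{j\ge0}Z_j$. Here $Z_0$ has frequencies $|\omega|\le1$, and $Z_j$ has frequencies $2^{j-1}<|\omega|\le2^j$. The bands are independent, and $\operatorname{Var}\{\partial^\alpha Z_j(s)\}\le C2^{2j(|\alpha|-\nu)}$. For $p>d$, Morrey's inequality on cubes of side $2^{-j}$ gives
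$$\|u\|_\infty^p\le C2^{jd}\int_{[0,1]^d}(|u|^p+2^{-jp}|\nabla u|^p).$$
It follows that
$$(\mathbb E\|\partial^\alpha Z_j\|_\infty^p)^{1/p}\le C_p2^{j(|\alpha|-\nu+d/p)}. \tag{S8}$$

Let $G_j=\mathbb E\{g(Z)\mid Z_0,\dots,Z_j\}=g_j(Z_{\le j})$. The function $g_j$ is a Gaussian smoothing of $g$, so it has the same derivative bounds. The constant $G_{-1}=\mathbb Eg(Z)$ is annihilated by $\mathcal D$. Thus $\mathcal D\{g(Z)\}=\sum_j\mathcal D(G_j-G_{j-1})$.

We use the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986). Let $Z_j'$ be a copy of $Z_j$ that is independent of everything else. For $0\le a\le\pi/2$, put
$$h_a=g_j'(Z_{<j}+Z_j\sin a+Z_j'\cos a),\qquad V_a=Z_j\cos a-Z_j'\sin a .$$
Then $G_j-G_{j-1}=\mathbb E'\int_0^{\pi/2}h_aV_a\,da$, where $\mathbb E'$ integrates over $Z_j'$. It suffices to bound $\mathbb E|\mathcal D(h_aV_a)|$ uniformly in $a$, and we drop this subscript.

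Put $\Theta=\max_{|\alpha|\le q}2^{-j|\alpha|}\|\partial^\alpha h\|_\infty$. The argument $X$ of $g_j'$ has the law of $Z_{\le j}$. The chain rule gives
$$\Theta\le C\Big(1+\max_{1\le|\alpha|\le q}2^{-j|\alpha|}\|\partial^\alpha X\|_\infty\Big)^q .$$
By (S8) with $p>\max(d,d/\nu,4q)$, we have $\mathbb E\Theta^4\le C$ uniformly in $j$.

**Bound using the information budget.** Let $P^\circ$ be the law that makes $S$ independent of $(Z,Z_j')$ and keeps both marginals. The divergence of the true law from $P^\circ$ is $I(S;Z)\le I(M;Z)\le J$.

Under $P^\circ$, the field $V$ is a copy of $Z_j$ independent of $(S,h)$. Given $(S,h)$, the variable $\mathcal D(hV)$ is then centred normal with some standard deviation $\varsigma(S,h)$. The spectral bound and Plancherel's theorem give
$$\varsigma\le C2^{-jm}\sup_\phi|\mathcal D(h\phi)|,$$
where $\phi$ ranges over functions with $\|\phi\|_{L^2(\mathbb R^d)}\le1$ and frequencies $|\omega|\le2^j$.

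For such $\phi$, we have $\|h\phi\|_{H^t}\le C\Theta2^{jt}$ for $0\le t\le q$. This follows from Leibniz's rule at the endpoints and from interpolation between them. By (S5),
$$\varsigma\le C\,\Xi\,\Theta\,n^{-m/d}(2^jn^{-1/d})^{t-m},\qquad d/2<t\le q .$$
Apply (S3) to $\mathcal D(hV)/\varsigma$, with $0/0=0$. Cauchy–Schwarz then gives, under the true law,
$$\mathbb E|\mathcal D(hV)|\le C(1+J)^{1/2}n^{-m/d}(2^jn^{-1/d})^{t-m}.$$
Take $t=q$ when $2^j\le n^{1/d}$, and $t=m-\nu/2$ otherwise. Both geometric series are bounded, so the total is at most $C(1+J)^{1/2}n^{-m/d}$.

**Bound for unrestricted information.** Let $j_0$ be the largest $j$ with $2^j\le n^{1/d}$. For $j\le j_0$, (S5), Leibniz's rule and Hölder's inequality give
$$\mathbb E|\mathcal D(hV)|\le Cn^{-q/d}\,\mathbb E(\Xi\|hV\|_{H^q})\le Cn^{-q/d}2^{j(q-\nu)} .$$
These terms sum to at most $Cn^{-\nu/d}$.

The remainder $r=g(Z)-G_{j_0}$ satisfies $\mathbb Er(s)^2\le Cn^{-2\nu/d}$. Since $\pi_i\le C_0n/N$, we have $\mathbb E\sum_{i\in S}r(s_i)^2\le Cn^{1-2\nu/d}$. By (S4) and Cauchy–Schwarz, $\mathbb E|\mathcal D(r)|\le Cn^{-\nu/d}$. As $n^{-\nu/d}=n^{1/2}n^{-m/d}$, this proves (S7).

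#### S3.3 The nugget term

Assume $\sigma>0$, since otherwise this term vanishes. Let $P^\circ$ now redraw $\boldsymbol\zeta$ from its law given $Z$, independently of $(M,S)$. By Lemma S1, the divergence of the true law of $(Z,M,S,\boldsymbol\zeta_S)$ from its law under $P^\circ$ is at most
$$(C_0n/N)\,I(M;\boldsymbol\zeta\mid Z)\le C_0nJ/N .$$
Apply (S3) to $\sum_iw_i\zeta_i/(\sigma\|\boldsymbol w\|)$ and use (S4). This gives
$$\mathbb E\Big|\sum_{i\in S}w_i\zeta_i\Big|\le C\sigma(1/n+J/N)^{1/2}.$$
Cauchy–Schwarz also gives the bound $C\sigma$, because $\mathbb E\|\boldsymbol\zeta_S\|^2\le C_0n\sigma^2$. Together with (S6) and (S7), this proves part (a).

#### S3.4 Conditional normality and the feasible variance

Under (8), equations (S6) and (S7) give $\widehat\beta-\beta_U=\sum_{i\in S}w_i\zeta_i+o_P(n^{-1/2})$. Put $V_n=\sum_{i\in S}w_i^2\operatorname{Var}(\zeta_i\mid Z)$.

By (S5), $\sum_iw_ix_i=1+\mathcal D(x)=1+o_P(1)$. Since $|S|=O_P(n)$, it follows that $\|\boldsymbol w\|^{-2}=O_P(n)$. Hence $nV_n$ is bounded away from zero and infinity in probability.

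Let $\omega_n$ be the largest oscillation of $\mu+g(Z)$ on a leaf. The leaves shrink uniformly, so Sobolev embedding and (S8) give $\omega_n=o_P(1)$.

These statements concern only $(Z,S)$, so they also hold under the law $P^\circ$ of S3.3. Under $P^\circ$, given $(Z,M,S)$, two facts follow.

- By the Berry–Esseen theorem and (S4), the distribution function of $\sum_iw_i\zeta_i/\sqrt{V_n}$ is within $C\sum_i|w_i|^3/V_n^{3/2}=o_P(1)$ of $\Phi$.
- The units $i^-,i,i^+$ are distinct, and each summand of the variance formula in (7) is independent of all but at most four others. The sum has mean $V_n+O(\omega_n^2\|\boldsymbol w\|^2)$ and variance at most $C(1+\omega_n^2)\sum_iw_i^4=o_P(n^{-2})$.

Apply Theorem 1 conditionally on $Z$, with $\boldsymbol v=\mathbf 0$, to the indicators of
$$\Big\{\sum_iw_i\zeta_i\le t\sqrt{V_n}\Big\}\qquad\text{and}\qquad\{|\widehat\sigma^2/V_n-1|>\epsilon\}.$$
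Round the conditional information up to an integer and average over $Z$. By Jensen's inequality, the error in (4) is at most $\{C_0n(J+2)/(2N)\}^{1/2}\to0$. Both conclusions therefore hold under $P_p$, in probability. Slutsky's argument gives (3). ∎

### S4 Proof of spectral necessity

**Lemma S2 (Two models).** *Let $\beta_0$ be an auxiliary variable, and let $0<h\le1\le B_0$ and $\gamma_n\ge h/\sqrt n$. Suppose that $\beta_U=\beta_0+o_P(\gamma_n)$ under $P_0$, and $\beta_U=\beta_0+\gamma_n+o_P(\gamma_n)$ under $P_1$. Suppose that $X=(\widehat\beta-\beta_U)/\widehat\sigma$ converges in law to $N(0,1)$ under both, and that $\limsup P_1(\sqrt n\,\widehat\sigma>B_0)\le1/4$. Then the two laws of $(\beta_0,S,\boldsymbol\Delta_S)$ satisfy $\liminf\mathrm{TV}\ge c_*h/B_0$, for a universal $c_*>0$.*

*Proof.* Consider the statistic $\Phi\{(\widehat\beta-\beta_0-\gamma_n/2)/\widehat\sigma\}$. With probability tending to one, it is at most $\Phi(X)$ under $P_0$ and at least $\Phi\{X+\gamma_n/(4\widehat\sigma)\}$ under $P_1$. Under both laws, $\mathbb E\Phi(X)\to1/2$. The event $\{|X|\le2,\ \sqrt n\,\widehat\sigma\le B_0\}$ eventually has $P_1$-probability at least $1/2$. On it, the shift raises $\Phi$ by at least $\Phi'(3)h/(4B_0)$. ∎

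**Reductions.** Suppose that a conditionally valid procedure exists. We may replace $J$ by $J\vee1$, for the following reason. A model with information at most one has divergence at most one from the model in which $M$ is made independent of $\mathcal U$. Events of vanishing probability under the latter therefore have vanishing probability under the former. This transfers both parts of (3).

Since (3) holds along every sequence, there is $B_0\ge1$ with $\limsup_n\sup P(\sqrt n\,\widehat\sigma>B_0)\le1/4$, the supremum being over the class. Fix large constants $A$ and $H$, to be chosen in terms of $B_0$ and $\sigma$.

**The information available to the design.** Delete the constant mode and the frequency pair containing $\boldsymbol x$. List the remaining $N'$ modes in sine–cosine pairs, with eigenvalues $t_1=t_2\ge t_3=t_4\ge\cdots$ of $\boldsymbol\Sigma_\Delta/N$. Then $t_j\ge\tau_{j+3}$. Let $\xi_j=N^{-1}\boldsymbol\varphi_j^T\boldsymbol\Delta/\sqrt{t_j}$.

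Put $K=2\lceil An/2\rceil$ and $J'=\min(2\lceil J/2\rceil,N'-K)$. For $0<\theta\le1/2$ and $j\le K+J'$, define
$$\rho_j^2=\frac{\theta J'}{K+J'}\min(1,t_K/t_j),\qquad U_j=\rho_j\xi_j+(1-\rho_j^2)^{1/2}\xi_j',$$
where the $\xi_j'$ are independent standard normal variables. Take $M=(U_j)$. Then
$$I(M;\mathcal U)=-\tfrac12\sum_j\log(1-\rho_j^2)\le\sum_j\rho_j^2\le\theta J'\le J .$$

Put $b^2=\sum_j\rho_j^2t_j$. Since the $t_j$ are nonincreasing,
$$b^2=\frac{\theta J'}{K+J'}\Big(Kt_K+\sum_{j=K+1}^{K+J'}t_j\Big)\ge\theta\sum_{j=K+1}^{K+J'}t_j\ge\frac\theta2\,T_{K+3,J}(\boldsymbol\Sigma_\Delta). \tag{S9}$$

Let $\boldsymbol W=b^{-1}\sum_j\rho_j\sqrt{t_j}\,U_j\boldsymbol\varphi_j$. Its cross-covariance with the residual is
$$\boldsymbol\Gamma=\operatorname{Cov}(\boldsymbol\Delta,\boldsymbol W)=b^{-1}\sum_j\rho_j^2t_j\boldsymbol\varphi_j\boldsymbol\varphi_j^T .$$
The modes occur in pairs, and the first $K$ values of $\rho_j^2t_j$ are equal and maximal. Hence
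$$\operatorname{Var}(W_i)=1,\qquad\Gamma_{ii}=b,\qquad N^{-2}\sum_{i,i'}\Gamma_{ii'}^2\le b^2/K. \tag{S10}$$

**The two models.** Choose a smooth function $\chi$ with $\chi(u)=u$ on $[-H,H]$, $0\le\chi'\le1$ and $|\chi|\le2H$. Put $a=1/(6H)$ and
$$\operatorname{logit}\pi_i=\log(n/N)+a\,x_i\chi(W_i).$$
For small $n/N$, these probabilities lie in $[n/(2N),2n/N]$.

Under $P_0$, take $\gamma=0$ and use this design. Under $P_1$, take $\gamma=ab$ and replace $M$ by an independent copy. The set $S$ has the same marginal law in both models.

Put $v_*=N^{-1}\boldsymbol x^T\boldsymbol v$ and $\beta_0=\beta_f+v_*$. Then $\beta_U=\beta_0+\gamma+O_P(N^{-1/2})$. The variable $v_*$ is independent of $(S,\boldsymbol y)$, where $\boldsymbol y=\boldsymbol\Delta_S-v_*\boldsymbol x_S$. It remains to compare the densities $p_0$ and $p_1$ of $\boldsymbol y$ given $S$.

**Their divergence.** For a fixed set $S$, let $\boldsymbol\Sigma\succeq\sigma^2\mathbf I$ be the covariance of $\boldsymbol y$ before conditioning on selection. Let $\boldsymbol\Gamma_S$ consist of the rows of $\boldsymbol\Gamma$ indexed by $S$. Let $L_S(\boldsymbol W)$ be the probability of selecting $S$.

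The density $p_1$ is that of $N(ab\,\boldsymbol x_S,\boldsymbol\Sigma)$. Gaussian regression gives
$$p_0(\boldsymbol y)\propto e^{-\boldsymbol y^T\boldsymbol\Sigma^{-1}\boldsymbol y/2}\ \mathbb E\,L_S(\boldsymbol\Gamma_S^T\boldsymbol\Sigma^{-1}\boldsymbol y+\boldsymbol W^\perp),$$
where the law of the Gaussian residual $\boldsymbol W^\perp$ does not depend on $\boldsymbol y$. Also $\partial_i\log L_S=ax_i\chi'(W_i)(R_i-\pi_i)$. Differentiation gives
$$\nabla\log(p_0/p_1)=\boldsymbol\Sigma^{-1}\mathbb E_0(\boldsymbol r\mid S,\boldsymbol y),$$
where, for $i\in S$,
$$r_i=-abx_i\{1-\chi'(W_i)(1-\pi_i)\}+a\sum_{i'\ne i}\Gamma_{ii'}x_{i'}\chi'(W_{i'})(R_{i'}-\pi_{i'}).$$
The shift in $\gamma$ has almost cancelled the contribution of unit $i$ itself.

The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that
$$\mathrm{KL}(p_0\|p_1)\le\tfrac12\mathbb E_{p_0}\|\boldsymbol\Sigma^{1/2}\nabla\log(p_0/p_1)\|^2 .$$
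After averaging over $S$, the divergence is therefore at most $\mathbb E_0\sum_iR_ir_i^2/(2\sigma^2)$.

The expression in braces in $r_i$ lies between $0$ and $1\{|W_i|>H\}+\pi_i$. Given $\boldsymbol W$, the sum over $i'\ne i$ has independent centred terms and is independent of $R_i$. Using (S10), we obtain
$$\mathrm{KL}\le Cn(ab)^2\{e^{-H^2/2}+(n/N)^2+1/A\}, \tag{S11}$$
where $C$ depends only on $\sigma$.

**Conclusion.** Suppose that $nT_{K+3,J}$ does not tend to zero. By (S9), along a subsequence we can choose $\theta$ so that $ab=h/\sqrt n$, for a fixed $h\in(0,1]$. Then (S11) and Pinsker's inequality give
$$\limsup\mathrm{TV}\le Ch(e^{-H^2/2}+1/A)^{1/2}.$$
If $A$ and $H$ are large enough in terms of $B_0$ and $\sigma$, this contradicts Lemma S2 for every $h$. Hence $nT_{K+3,J}\to0$. Since $K+3\le\lceil(A+1)n\rceil$ eventually, Theorem 4 follows. ∎

### S5 Proof of the Matérn lower bound

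**A weakly informative bit.** For $|r|\le1/2$, let $\Lambda_r$ be the density of $N(r,1-r^2)$ relative to $N(0,1)$. For $\xi\sim N(0,1)$, completing squares gives
$$\Lambda_r\le\frac{e^{1/2}}{\sqrt{1-r^2}}<2,\qquad \mathbb E\Lambda_r(\xi)^2=\frac{e^{r^2/(1+r^2)}}{\sqrt{1-r^4}}\le1+2r^2 .$$
Call a binary variable an *$r$-bit* for $\xi$ if it equals one with conditional probability $\Lambda_r(\xi)/2$. Such a bit is marginally fair. Its information about $\xi$ is at most $\operatorname{Var}\Lambda_r(\xi)\le2r^2$. Given that it equals one, $\xi-r$ has law $N(0,1-r^2)$, which does not depend on the sign of $r$.

Put $k=\lceil n^{1/d}\rceil$ and divide the unit cube into $k^d$ cells. The *core* of a cell is the concentric cube with half its side length. Each core contains at least $cN/n$ sites.

In every design below, the cells receive labels independently under the marginal law, each with probability at least $c$. A cube with $n|Q|\ge C$ contains at least $cn|Q|$ cells. Thus the empty-cube bound in (D) holds when $C_1$ is large enough.

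**Selection on the nugget.** Put $r^2=(J\wedge N)/(4N)$. For each choice of sign, let $M_i$ be a $(\pm rx_i/C_0)$-bit for $\varepsilon_i$, independently across units. Sample independently with $\pi_i=nM_i/N$, and take $\gamma=\mp\sigma r/C_0$. The information is at most $2Nr^2\le J$.

The law of $(Z,S,\boldsymbol\Delta_S)$ is the same for both signs. With $\beta_0=\beta_f+N^{-1}\sum_i\ell_iZ(s_i)$,
$$|\gamma|\asymp\sigma\{(J\wedge N)/N\}^{1/2},\qquad\mathbb E|\beta_U-\beta_0-\gamma|\le C\sigma N^{-1/2}. \tag{S12}$$

**Selection on the field.** Let $\psi_Q$ be rescaled copies of one smooth function with values in $[0,1]$. Each is supported inside cell $Q$ and equals one on its core. For any real numbers $c_Q$,
$$\Big\|\sum_Qc_Q\,x\psi_Q\Big\|_{H^m(\mathbb R^d)}^2\le Ck^{2\nu}\sum_Qc_Q^2 .$$
This follows from disjointness of the supports at orders $0$ and $q$, and interpolation.

For every finitely supported signed measure $u$, duality and the lower bound on the spectral density now give
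$$\sum_Qu(x\psi_Q)^2\le Ck^{2\nu}\|u\|_{H^{-m}}^2\le Ck^{2\nu}\operatorname{Var}\{u(Z)\}.$$
Hence, with $\delta=ck^{-\nu}$ for a small constant $c$, the prescribed field can be represented as
$$Z=\delta\sum_Q\xi_Q\,x\psi_Q+Z',$$
where the $\xi_Q$ are iid $N(0,1)$ and $Z'$ is an independent Gaussian field.

Put $r^2=(J\wedge n)/(4k^d)$, and let $M_Q$ be a $(\pm r)$-bit for $\xi_Q$, independently across cells. Sample the sites in the core of $Q$ independently with probability $nM_Q/N$, and sample no other sites. Take $\gamma=\mp\delta r$. The information is at most $2k^dr^2\le J$.

At a labelled site in $Q$,
$$\Delta_i=\delta x_i(\xi_Q\mp r)+Z'(s_i)+\sigma\varepsilon_i .$$
The law of $(Z',\boldsymbol\varepsilon,S,\boldsymbol\Delta_S)$ is therefore the same for both signs. Put
$$\beta_0=\beta_f+N^{-1}\sum_i\ell_i\{Z'(s_i)+\sigma\varepsilon_i\},\qquad a_Q=N^{-1}\sum_i\ell_ix_i\psi_Q(s_i).$$
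Then $|a_Q|\le C/n$ and $\beta_U=\beta_0+\gamma+\delta\sum_Qa_Q\xi_Q$. Thus
$$|\gamma|\asymp n^{-m/d}(J\wedge n)^{1/2},\qquad\mathbb E|\beta_U-\beta_0-\gamma|\le Cn^{-m/d}. \tag{S13}$$

**The terms involving $J$.** In each construction, $\widehat\beta-\beta_0$ has the same law under the two signs. By the triangle inequality, the larger of the two risks is at least $|\gamma|$ minus the remainder bound in (S12) or (S13). For $J$ and $n$ above a constant $J_0$, this is at least $|\gamma|/2$. When $J<J_0$, we have $\mathcal R_{n,J}\le C\mathcal R_{n,0}$. It remains to prove the bound for $J=0$.

**The terms at $J=0$.** First use independent sampling with $\pi_i=n/N$, and reveal $Z$. The data laws for $\gamma=0$ and $\gamma=\sigma/(C_0\sqrt n)$ have divergence at most $1/2$. The two-point bound gives risk at least $c\sigma n^{-1/2}-C\sigma N^{-1/2}$. This is at least $c\sigma n^{-1/2}$ when $N/n$ is large.

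Next use the field construction with $r=0$. Reveal everything except the $\xi_Q$ with $M_Q=0$. The target is then conditionally normal with variance $\delta^2\sum_{M_Q=0}a_Q^2$.

The function $\ell x$ is Lipschitz and has frame mean one. It is therefore at least $1/2$ on some cube of fixed size, so $a_Q\ge c/n$ for at least $cn$ cells. With probability at least $1/2$, at least half of these cells have $M_Q=0$. The risk is thus at least $c\delta n^{-1/2}\asymp n^{-m/d}$. The largest of the four lower bounds is at least $c\mathcal R_{n,J}^{1/2}$.

**Failure of validity.** Suppose $\sigma>0$ is fixed and (8) fails. Along a subsequence, $J\to\infty$ and one of the two constructions has $\sqrt n\,|\gamma|$ bounded away from zero. Its remainder in (S12) or (S13) is $o_P(|\gamma|)$. Apply Lemma S2 with auxiliary variable $\beta_0-|\gamma|$ and $\gamma_n=2|\gamma|$. A conditionally valid procedure would force a positive total variation distance between two identical laws. This proves Theorem 5.

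Corollary 1 follows from Theorems 3 and 5. ∎
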